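# When Decentralized Control Matches Centralized Control: Exact Tests for Discrete-Time Linear Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential teams with finitely many decisions, unconstrained real actions, and observations that are linear in earlier actions and in a square-integrable noise vector with a density. This class contains every finite-horizon discrete-time LQG team, including those with non-classical information and singular covariances. We show that the action profiles such a team can approach in mean square are exactly those it can implement under a larger information structure, its *closure*, which is computed by rank tests. This gives a necessary and sufficient test for one information structure to be as good as another for all continuous nonnegative costs of quadratic growth. For a given LQG problem with cost strictly convex in the actions, it gives an exact test for equality of the decentralized and centralized optimal costs, and an explicit lower bound on the gap when they differ. All measurable strategies are allowed, and the tests take polynomially many arithmetic operations. We also treat long horizons for time-invariant systems started from rest, and correct a claim about mean-field sharing with noisy observations.

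## I. Introduction

### A. Motivation and literature overview

Arabneydi and Mahajan [1] showed that mean-field coupled LQG subsystems attain centralized performance when each controller knows its own state and the mean-field. They asked when this happens in general and, more broadly, when an information structure performs as well as a finer one. We answer these questions for linear teams.

Several sufficient conditions are known. Chu [2] solves a partially nested enlargement of the problem, using [3], [4], and checks whether the solution can be implemented with the original information. The arguments of [1], [5] are of this type. Other conditions rest on stochastic nestedness [6], substitutable actions [7], or the structure of the regulator gain [8]. Blackwell's comparison of experiments [9] has been extended to static teams [10] and to teams with a static reduction [11].

Two obstacles stand in the way of a necessary and sufficient condition.

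1. *Implementability is not necessary.* If actions are shared, a controller can write its observations in the far digits of its action [12], [13]. The performance of a finer structure may then be approached although it cannot be attained.
2. *A converse must cover all measurable strategies.* With non-classical information the problem is not convex and nonlinear strategies can beat linear ones [14]. Neither a first-order condition nor a restriction to linear laws can establish a gap.

### B. Contributions and salient features of the results

***Our main result determines everything that a finite linear team can communicate at vanishing cost*** (Theorem 1). A decision maker can obtain the observations of a certain group of its predecessors, and nothing more. The members of the group may have to act together, each removing from the receiver's observation the part of the noise that it sees. The loss of one member can silence all the others.

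***Two linear information structures can be compared by linear algebra*** (Theorem 2). The comparison is over all continuous nonnegative costs of quadratic growth. Neither structure needs to be partially nested or to have a static reduction.

***For a given strictly convex LQG problem, two rank tests separate three cases*** (Theorem 3). Centralized performance is attained by a linear strategy, or it is approached and no optimal strategy exists, or there is a positive gap. The same holds with any finer partially nested structure as the benchmark.

For time-invariant systems started from rest whose centralized controller has a steady state, ***one finite test decides whether the loss per step vanishes as the horizon grows*** (Theorem 4).

Finally, ***mean-field sharing with noisy local observations is in general strictly worse than centralized control*** (Theorem 5). This corrects the noisy-observation claim of [1]. The full-observation theorem of [1] is unaffected.

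Our coding scheme combines the digit embedding of [12], [13] with the modulo-lattice method for the doubly dirty multiple access channel [15]. Absorbing an action into the noise is the idea behind static reduction [16], and the subspace recursions in Section III-E are those of geometric control [17]. To our knowledge, the closure, the converse showing that it is exact, and the resulting tests are new.

## II. Problem formulation and the main results

### A. Notation

We write $[j]=\{1,\dots,j\}$ and $|x|_R^2=x^\top Rx$. For a matrix, $\|\cdot\|$ is the operator norm. A set used as a subscript denotes vertical stacking, so $H_S$ stacks the matrices $H_l$, $l\in S$. The average of $X^1,\dots,X^n$ is $\langle X\rangle$. All functions are Borel. A map of $\mathbb R^d$ is *volume preserving* if it is a bijection with Borel inverse that preserves Lebesgue measure.

### B. Model and problem formulation

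*1) Information structure.* The primitive random vector $\omega\in\mathbb R^d$ has a density and a finite second moment. Decision makers (DMs) $1,\dots,N$ act in this order, with

$$
Y_k=H_k\omega+\sum_{l<k}D_{kl}U_l,\qquad U_k=g_k(Y_k)\in\mathbb R^{m_k},\quad m_k\ge1. \tag{1}
$$

Set $D_{kl}=0$ for $l\ge k$. The matrices form the *information structure* $\mathcal I$, and $(g_1,\dots,g_N)$ is a *strategy*. A linear control system takes this form when each controller at each time is counted as one DM. There are no rank assumptions, so singular Gaussian noises and exact observations are included.

Let $\mathcal A(\mathcal I)\subset L^2$ be the set of square-integrable *profiles* $U=(U_1,\dots,U_N)$ generated by strategies. Let $\mathcal Y_k$ be the span of the entries of $Y_k$, regarded as linear forms in the variables $(\omega,u)$.

We compare structures that have the same $\omega$, action spaces and order of play. A structure $\mathcal I'$ is *finer* than $\mathcal I$ if $\mathcal Y_k\subset\mathcal Y'_k$ for all $k$. It is *partially nested* if $D'_{kl}\ne0$ implies $\mathcal Y'_l\subset\mathcal Y'_k$. The centralized structure of a control system, in which all data up to the current time are pooled, has both properties.

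*2) Cost.* A cost $c(\omega,u)$ is *admissible* if it is continuous and $0\le c\le C(1+|\omega|^2+|u|^2)$ for some $C$. Put

$$
J(\mathcal I,c)=\inf_{U\in\mathcal A(\mathcal I)}\mathbb E\,c(\omega,U).
$$

An admissible cost is *strictly convex quadratic* if it equals $|u-G\omega|_R^2$, with $R\succ0$, plus a function of $\omega$. Finite-horizon LQ costs with positive definite control weights have this form.

**Problem 1.** Decide when $J(\mathcal I,c)\le J(\mathcal I',c)$ for all admissible $c$. For a given strictly convex quadratic $c$, decide when $J(\mathcal I,c)$ equals the centralized optimal cost.

*3) The closure.* A *check* of a set $S\subset[N]$ is a family of vectors $(a_l)_{l\in S}$ with $\sum_{l\in S}a_l^\top H_l=0$. It gives the noise-free identity

$$
\sum_{l\in S}a_l^\top Y_l=\sum_k b_k^\top U_k,\qquad b_k=\sum_{l\in S}D_{lk}^\top a_l. \tag{2}
$$

The set $S$ *exposes* DM $k$ if $b_k\ne0$ for some check of $S$. Equivalently, $\operatorname{Im}D_{Sk}\not\subset\operatorname{Im}H_S$. Any superset of $S$ then also exposes $k$.

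**Definition.** A *coalition* for DM $j$ is a set $S$ with $j\in S\subset[j]$ that exposes every $k\in S\setminus\{j\}$. Unions of coalitions are coalitions, so there is a largest one, $S_j$. The *closure* $\bar{\mathcal I}$ is the information structure in which DM $j$ observes $\bar Y_j=(Y_k)_{k\in S_j}$.

The set $S_j$ is found by *pruning*. Start from $S=[j]$. While some $k\in S\setminus\{j\}$ is not exposed by $S$, choose a matrix $\Theta_k$ with

$$
D_{Sk}=H_S\Theta_k \tag{3}
$$

and delete $k$ from $S$. No member of $S_j$ is ever deleted and the final set is a coalition, so the procedure ends at $S_j$. We write $\Theta u=\sum_k\Theta_ku_k$, summed over the deleted DMs. The matrix $\Theta$ depends on $j$ but not on any strategy.

### C. The main results

*1) The closure theorem.*

**Theorem 1.** *The closure of $\mathcal A(\mathcal I)$ in $L^2$ is $\mathcal A(\bar{\mathcal I})$. In particular, $J(\mathcal I,c)=J(\bar{\mathcal I},c)$ for every admissible cost.*

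Thus the method of [3] gives the optimal cost of every strictly convex LQG team whose closure is partially nested.

*2) Comparison for all costs.* Given $\mathcal I$ and $\mathcal I'$, let $\mathcal L_j$ be the smallest space of linear forms in $(\omega,u)$ such that

- $\mathcal L_j$ contains $\mathcal Y_k$ for all $k\in S_j$, where $S_j$ is computed for $\mathcal I$;
- if $k<j$ and $\mathcal Y'_k\subset\mathcal L_j$, then $\mathcal L_j$ contains the coordinates of $u_k$.

It is computed in at most $j$ rounds of inclusion tests.

**Theorem 2.** *The following are equivalent.*

1. *$J(\mathcal I,c)\le J(\mathcal I',c)$ for every admissible cost.*
2. *The same inequality holds for every cost $|u-G\omega|^2$, where $G$ is a matrix.*
3. *$\mathcal Y'_j\subset\mathcal L_j$ for every $j$.*

If $\mathcal I'$ is finer than $\mathcal I$, condition 3 says exactly when the additional information is worthless for all admissible costs.

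*3) Comparison for a given cost.*

**Theorem 3.** *Let $c$ be strictly convex quadratic. Let $\mathcal I'$ be partially nested and finer than $\mathcal I$, and let $U^*$ be its unique optimal profile. Then $J(\mathcal I,c)=J(\mathcal I',c)$ if and only if $U^*\in\mathcal A(\bar{\mathcal I})$.*

*Suppose also that $\omega\sim\mathcal N(0,I_d)$, so that $U^*=F\omega$ for a matrix $F$ with row blocks $F_k$. Put $O_k=H_k+\sum_lD_{kl}F_l$. Exactly one of the following holds.*

1. *$\ker O_j\subset\ker F_j$ for all $j$. The optimal costs are equal, and a linear strategy is optimal under $\mathcal I$.*
2. *Case 1 fails, but $\ker O_{S_j}\subset\ker F_j$ for all $j$. The optimal costs are equal, and no optimal strategy exists under $\mathcal I$.*
3. *There is a first $j$ for which some unit vector $v\in\ker O_{S_j}$ has $F_jv\ne0$. With $\Theta$ from the pruning for this $j$, the matrix $I+\Theta F$ is invertible. With $\Xi=(I+\Theta F)^{-1}\Theta$,*

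$$
J(\mathcal I,c)-J(\mathcal I',c)\ \ge\ \frac{\lambda_{\min}(R)\,|F_jv|^2}{\big(1+(1+\sqrt d)\,\|F_j\|\,\|\Xi\|\big)^2}\ >0. \tag{4}
$$

*4) Time-invariant systems.* Consider $n$ controllers and a state in $\mathbb R^p$:

$$
X_{t+1}=AX_t+\sum_{i=1}^nB_iU^i_t+EW_t,\qquad X_1=0,\qquad Y^i_t=C_iX_t .
$$

The $W_t$ are independent standard Gaussian vectors. Measurement noise can be included in the state. Controller $i$ knows $I^i_t=(Y^i_{1:t},U^i_{1:t-1})$, and $I^i_s$ is empty for $s<1$. Let $B=[B_1\cdots B_n]$, and let $C$ stack the $C_i$.

For weights $Q\succeq0$ and $R\succ0$, we assume that the centralized controller has a steady state in the following sense.

**(A)** The control Riccati equation has a stabilizing solution $M\succeq0$, with gain $K$. The Kalman gains for the pooled measurements can be chosen to converge to a matrix $L$ with $(I-LC)A$ stable.

Let $J_T$ and $J^c_T$ be the decentralized and centralized optimal values of

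$$
\mathbb E\Big[\sum_{t=1}^T\big(|X_t|_Q^2+|U_t|_R^2\big)+|X_{T+1}|_M^2\Big].
$$

Let $U^*_t$ be the actions of the stationary centralized controller $(K,L)$, started from zero.

Fix a controller $j$. A *delay vector* $\delta$ has $\delta_j=0$ and $\delta_k\in\{1,2,\dots,\infty\}$ for $k\neq j$. A *$\delta$-sequence* is a sequence $\lambda_{-1}=0,\lambda_0,\lambda_1,\dots$ with

$$
\lambda_r-A^\top\lambda_{r-1}\in\sum_{k:\,\delta_k\le r}\operatorname{Im}C_k^\top,\qquad E^\top\lambda_r=0\qquad(r\ge0). \tag{5}
$$

It is a *witness* for $k$ if $B_k^\top\lambda_{\delta_k-1}\ne0$. The vector $\delta$ is *feasible* if every $k\ne j$ with finite $\delta_k$ has a witness.

**Theorem 4.** *Assume (A). For each $j$ there is a least feasible vector $\Delta_j=(\Delta_{jk})_k$. Its finite entries are at most $p$, and it is computable in polynomially many arithmetic operations. Consider the condition:*

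*$(\ast)$ In the stationary centralized closed loop, at the single time $t=3p+2$, each $U^{*j}_t$ is a linear function of $(I^k_{t-\Delta_{jk}})_{k\in[n]}$.*

*If $(\ast)$ holds, then $(J_T-J_T^c)/T\to0$. Otherwise $\liminf_T\,(J_T-J^c_T)/T>0$.*

The strategies here may depend on the horizon $T$.

*5) Mean-field sharing with noisy observations.* The model of [1] has $n\ge2$ subsystems, mean-field $Z_t=\langle X_t\rangle$, and

$$
X^i_{t+1}=A_tX^i_t+B_tU^i_t+D_tZ_t+W^i_t,\qquad Y^i_t=C_tX^i_t+V^i_t .
$$

The initial states and noises are independent, centered and Gaussian, with covariances $\Sigma_X,\Sigma_W\succeq0$ and $\Sigma_V\succ0$. Controller $i$ knows $(Y^i_{1:t},U^i_{1:t-1},Z_{1:t})$, so a term in $Z_t$ in its measurement can be omitted. The cost at time $t\le T$ is

$$
\frac1n\sum_i\big(|X^i_t|^2_{Q_t}+|U^i_t|^2_{R_t}\big)+|Z_t|^2_{P_t},\qquad Q_t,P_t\succeq0,\quad R_t\succ0 .
$$

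Let $(M^x_t,K^x_t)$ and $(M^z_t,K^z_t)$ be the Riccati solutions and gains for the data $(A_t,B_t,Q_t,R_t)$ and $(A_t+D_t,B_t,Q_t+P_t,R_t)$, with $M^x_{T+1}=M^z_{T+1}=0$. Put $\Lambda^x_t=R_t+B_t^\top M^x_{t+1}B_t$, and define $\Lambda^z_t$ likewise. Let $\Omega_t$ and $L_t$ be the innovation covariance and measurement-update gain of the Kalman filter of one uncoupled subsystem. Define

$$
\ell_t=\min_\Gamma\Big\{\tfrac{n-1}n\operatorname{tr}\big[\Lambda^x_t(\Gamma-K^x_tL_t)\Omega_t(\Gamma-K^x_tL_t)^\top\big]+\tfrac1n\operatorname{tr}\big[\Lambda^z_t\Gamma\Sigma_V\Gamma^\top\big]\Big\}.
$$

**Theorem 5.** *In this model the decentralized and centralized optimal costs satisfy $J\ge J^c+\sum_t\ell_t$, and $\ell_t>0$ unless $K^x_tL_t=0$. Moreover:*

1. *If $\operatorname{Im}B_t\subset\operatorname{Im}\Sigma_W$ for every $t<T$, the closure adds no information.*
2. *If $\operatorname{Im}B_t\not\subset\operatorname{Im}\Sigma_W$ for every $t<T$, the closure adds one-step delayed sharing of all data, and $J=J^c+\sum_t\ell_t$.*

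## III. Proof of the main results

The proof of Theorem 1 has two parts. Members of a coalition use (2), modulo a fine lattice, as a noiseless channel. The actions of all other DMs are absorbed into $\omega$ by a change of variables that preserves volume for every strategy. Volume preservation is what allows us to pass to the limit without any regularity of the strategies.

We use two elementary facts.

**(F1)** A square-integrable function $U$ of $\omega$ lies in $\mathcal A(\mathcal I)$ if and only if each $U_k$ is almost surely a function of $H_k\omega+\sum_lD_{kl}U_l$. This follows by induction on $k$.

**(F2)** For matrices $F$ and $O$, the vector $F\omega$ is almost surely a function of $O\omega$ if and only if $\ker O\subset\ker F$, and then the function can be taken linear. Indeed, if $Ov=0\ne Fv$, an equation $Fx=f(Ox)$ holds at no more than one point of each line parallel to $v$. It therefore holds only on a Lebesgue null set.

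### A. Signaling within a coalition

**Lemma 1.** *Every $U\in\mathcal A(\bar{\mathcal I})$ is an $L^2$ limit of elements of $\mathcal A(\mathcal I)$.*

*Proof. Step 1: continuous laws.* Let $\beta>0$. Apply Lusin's theorem to the distribution of $\bar Y_k$. It gives continuous functions $g_k$ with $|g_k|\le\beta$ such that $g_k(\bar Y_k)=U_k$, except on $\{|U_k|>\beta\}$ and on an event of probability at most $\beta^{-3}$.

Let $\mathcal E$ be the union of these exceptional events. Outside $\mathcal E$, the laws $g_k$ generate $U$, by induction on $k$. Since $U\in L^2$, we have $\beta^2\mathbb P(\mathcal E)\to0$ as $\beta\to\infty$. So the generated profiles converge to $U$ in $L^2$. We may therefore assume that $U$ is generated by bounded continuous laws $g_k$.

*Step 2: one check for each receiver.* A real vector space is not a finite union of proper subspaces. Hence $S_j$ has a single check $a^j$ with $b^j_k\ne0$ for all $k\in S_j\setminus\{j\}$. A DM deleted in the pruning was not exposed by a superset of $S_j$, so $b^j_k=0$ for all other $k$. Identity (2) becomes

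$$
(a^j_j)^\top Y_j=\sum_{k\in S_j\setminus\{j\}}\big[(b^j_k)^\top U_k-(a^j_k)^\top Y_k\big]. \tag{6}
$$

DM $k$ knows the $k$th bracket and can change it.

*Step 3: the code.* Fix $\eta\in(0,1)$. Choose an integer $\mu\ge2$ and quantizers $q_k$ with values in $\{0,\dots,\mu-1\}$ such that $q_k(y)$ determines $y$ to within $\eta$ whenever $|y|\le1/\eta$. Let $\epsilon>0$.

DM $k$ first evaluates $g_k$ at its own observation and at its decoded approximations of the other observations in $\bar Y_k$. It then goes through the indices $j>k$ with $k\in S_j$, in increasing order. For each, it adds $s\epsilon^jb^j_k/|b^j_k|^2$ to its action, where $s\in[0,\mu^N)$ is chosen so that

$$
\epsilon^{-j}\big[(b^j_k)^\top U_k-(a^j_k)^\top Y_k\big]\equiv\mu^{k-1}q_k(Y_k)\pmod{\mu^N}. \tag{7}
$$

Later corrections change the left side of (7) by $O(\epsilon)$, uniformly in all observations. Take $\epsilon$ so small that this change is below $1/(2N)$ and the total correction has norm below $\eta$.

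To decode, DM $j$ rounds $\epsilon^{-j}(a^j_j)^\top Y_j$ to the nearest integer and reduces it modulo $\mu^N$. By (6) and (7), the result is $\sum_{k\in S_j\setminus\{j\}}\mu^{k-1}q_k(Y_k)$. Its digits in base $\mu$ are the required messages. This defines a strategy for $\mathcal I$ that never makes a decoding error.

*Step 4: the limit.* Fix $\omega$ and let $\eta\to0$. By induction on $k$ and continuity of $g_k$, the observations, their decoded values and the actions converge to those generated by $g$. The actions are uniformly bounded, so they converge in $L^2$. ∎

### B. The auxiliary change of variables

**Lemma 2.** *Fix $j$ and the matrix $\Theta$ of its pruning. Take any laws $g_1,\dots,g_{j-1}$ for $\bar{\mathcal I}$, and let $u_k(x)$ be the action of DM $k<j$ when $\omega=x$. Then*

$$
\Phi(x)=x+\Theta u(x)
$$

*is volume preserving. Moreover, $\bar Y_j$ and $H_{S_j}\Phi(\omega)$ are functions of each other, for all values of $\omega$.*

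*Proof.* Call $S$ *hereditary* if $S_l\subset S$ for all $l\in S$. The set $[j]$ is hereditary. Suppose that $k$ is deleted from a hereditary set $S$. If $k\in S_l$ for some $l\in S\setminus\{k\}$, then $S_l$ exposes $k$, and so does $S$, a contradiction. Hence every set in the pruning is hereditary.

For hereditary $S$, define a subsystem with input $x$ by

$$
y^S_l(x)=H_lx+\sum_{i\in S}D_{li}u^S_i(x),\qquad u^S_l(x)=g_l\big((y^S_i(x))_{i\in S_l}\big),\qquad l\in S.
$$

The action of DM $j$ is not needed. For $S=[j]$ this is the actual system.

Suppose that $k$ is deleted from $S$, and put $\sigma(x)=x+\Theta_ku^S_k(x)$. By (3),

$$
H_l\sigma(x)=H_lx+D_{lk}u^S_k(x),\qquad l\in S .
$$

Induction on $l$ then gives

$$
y_l^{S\setminus\{k\}}(\sigma(x))=y^S_l(x),\qquad u_l^{S\setminus\{k\}}(\sigma(x))=u^S_l(x),\qquad l\in S\setminus\{k\}. \tag{8}
$$

The function $u^S_k$ depends on $x$ only through the vectors $H_lx$ with $l\in S$ and $l\le k$. For these $l$ we have $H_l\Theta_k=D_{lk}=0$. So $u^S_k$ is constant on each coset of $\operatorname{Im}\Theta_k$, and $\sigma$ translates each such coset within itself. Its inverse is $x\mapsto x-\Theta_ku^S_k(x)$, and it preserves Lebesgue measure by Fubini's theorem.

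By (8), the composition of these maps in the order of deletion is $\Phi$. Thus $\Phi$ is volume preserving, and $Y_l=y_l^{S_j}(\Phi(\omega))$ for $l\in S_j$. The last expression is a function of $H_{S_j}\Phi(\omega)$. Conversely, for $l\in S_j$,

$$
H_l\Phi(\omega)=Y_l-\sum_{i\in S_j}D_{li}U_i .
$$

The right side is a function of $\bar Y_j$ because $S_j$ is hereditary. ∎

**Lemma 3.** *Let $\Phi_m$ and $\Phi$ be volume preserving, with $\Phi_m(\omega)\to\Phi(\omega)$ in probability. Let $H$ be a matrix. If $h_m(H\Phi_m(\omega))\to V$ in probability for some functions $h_m$, then $V$ is almost surely a function of $H\Phi(\omega)$.*

*Proof.* We first claim that, for every Borel function $f$,

$$
f(\Phi_m(\omega))\to f(\Phi(\omega))\quad\text{in probability.} \tag{9}
$$

This is clear for continuous $f$. In general, $f$ agrees with a continuous function outside a set of arbitrarily small Lebesgue measure. The preimages of this set under $\Phi_m$ and $\Phi$ have the same Lebesgue measure. Since $\omega$ has a density, their probabilities are small uniformly in $m$. This proves (9).

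Let $\rho$ be the density of $\omega$. Then $\Phi(\omega)$ has density $\pi=\rho\circ\Phi^{-1}$, and $\Phi_m(\omega)$ has density $\pi_m=\rho\circ\Phi_m^{-1}$. Both $\rho$ and $\pi\circ\Phi_m$ integrate to one, so

$$
\int|\pi_m-\pi|=\int|\rho-\pi\circ\Phi_m|=2\,\mathbb E\Big(1-\frac{\pi(\Phi_m(\omega))}{\rho(\omega)}\Big)^+\longrightarrow0. \tag{10}
$$

The limit follows from (9) with $f=\pi$ and bounded convergence.

Since $\Phi$ is invertible, we can write $V=f(\Phi(\omega))$ almost surely. By (9), $h_m(H\Phi_m(\omega))-f(\Phi_m(\omega))\to0$ in probability. By (10), the same is true with $\Phi$ in place of $\Phi_m$. So $V$ is a limit in probability of functions of $H\Phi(\omega)$. An almost surely convergent subsequence gives the conclusion. ∎

*Proof of Theorem 1.* Lemma 1 gives one inclusion. For the other, let $U^m\in\mathcal A(\mathcal I)$ converge to $U$ in $L^2$. Suppose inductively that $U_1,\dots,U_{j-1}$ are generated by laws for $\bar{\mathcal I}$, and let $\Phi$ be the associated map of Lemma 2.

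A strategy for $\mathcal I$ is also one for $\bar{\mathcal I}$, so each $U^m$ has an associated map $\Phi_m$. The matrix $\Theta$ is the same for all of them. Hence

$$
\Phi_m(\omega)=\omega+\Theta U^m\ \longrightarrow\ \omega+\Theta U=\Phi(\omega).
$$

By Lemma 2, $U^m_j$ is a function of $H_{S_j}\Phi_m(\omega)$. By Lemma 3, $U_j$ is almost surely a function of $H_{S_j}\Phi(\omega)$, and therefore of $\bar Y_j$. This completes the induction. The statement on costs follows because $U\mapsto\mathbb E\,c(\omega,U)$ is continuous on $L^2$. ∎

### C. Comparison for all costs

*Proof of Theorem 2.* Condition 1 clearly implies condition 2.

Assume condition 3, and let $U\in\mathcal A(\mathcal I')$. Evaluate all forms at $(\omega,U)$. The forms whose values are almost surely functions of $\bar Y_j$ make up a linear space with the two properties that define $\mathcal L_j$. This space therefore contains $\mathcal Y'_j$, so $U_j$ is a function of $\bar Y_j$. By (F1), $U\in\mathcal A(\bar{\mathcal I})$. Theorem 1 now gives condition 1.

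Finally, suppose that $\mathcal Y'_j\not\subset\mathcal L_j$ for some $j$. Let $\mathcal N$ be the common zero set of $\mathcal L_j$. If $\mathcal Y'_k\not\subset\mathcal L_j$, the observation $y'_k$ vanishes only on a proper subspace of $\mathcal N$. Choose $(x,u)\in\mathcal N$ outside all these subspaces.

At this point $y'_j\ne0$. If $k<j$ and $y'_k=0$, then $\mathcal Y'_k\subset\mathcal L_j$, which forces $u_k=0$. We can therefore choose matrices $\Gamma_k$ with $\Gamma_ky'_k=u_k$ for $k<j$ and $\Gamma_jy'_j\ne0$. Put $\Gamma_k=0$ for $k>j$.

The linear strategy $U_k=\Gamma_kY'_k$ generates a profile $G\omega\in\mathcal A(\mathcal I')$. At $\omega=x$ it reproduces $u_1,\dots,u_{j-1}$, so there $\bar Y_j=0$ while $U_j\ne0$. By (F2), $G\omega\notin\mathcal A(\bar{\mathcal I})$. By Theorem 1, $G\omega$ has positive distance from $\mathcal A(\mathcal I)$. The cost $|u-G\omega|^2$ thus violates condition 2. ∎

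### D. Comparison for a given cost

*Proof of Theorem 3.* Under partial nestedness, $Y'_k$ and $H'_k\omega$ determine each other for every strategy [3]. So $\mathcal A(\mathcal I')$ is the closed linear subspace of profiles in which each $U_k$ is a function of $H'_k\omega$. The optimal profile $U^*$ is an orthogonal projection onto this subspace, and it is linear when $\omega$ is centered Gaussian [4]. For $U\in\mathcal A(\mathcal I)\subset\mathcal A(\mathcal I')$,

$$
\mathbb E\,c(\omega,U)=J(\mathcal I',c)+\mathbb E|U-U^*|_R^2. \tag{11}
$$

By Theorem 1, the optimal costs agree exactly when $U^*\in\mathcal A(\bar{\mathcal I})$. The common value is attained exactly when $U^*\in\mathcal A(\mathcal I)$. Facts (F1) and (F2) turn these into the stated kernel conditions.

It remains to prove (4). Since $j$ is the first failure, $U^*_1,\dots,U^*_{j-1}$ are generated by linear laws for $\bar{\mathcal I}$. By Lemma 2, the matrix $\Psi=I+\Theta F$ has $|\det\Psi|=1$, and $O_{S_j}v=0$ implies $H_{S_j}\Psi v=0$.

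Take $U\in\mathcal A(\mathcal I)$ with its map $\Phi$. Put $e=U-F\omega$, $\varepsilon^2=\mathbb E|e|^2$, and

$$
\xi=\Psi^{-1}\Phi(\omega)=\omega+\Xi e .
$$

The map $\omega\mapsto\xi$ is volume preserving, so $\xi$ and $\omega$ have the same differential entropy.

Write $\xi=\alpha v+\xi^\perp$ with $\xi^\perp$ orthogonal to $v$. By Lemma 2, $U_j$ is a function of $H_{S_j}\Psi\xi$, and hence of $\xi^\perp$. Also,

$$
\alpha F_jv+F_j\xi^\perp-U_j=F_j\Xi e-e_j .
$$

So $\alpha$ can be estimated from $\xi^\perp$ with root mean square error at most $\kappa\varepsilon$, where $\kappa=(1+\|F_j\|\|\Xi\|)/|F_jv|$. The $L^2$ norm of $\xi^\perp$ is at most $\sqrt{d-1}+\|\Xi\|\varepsilon$.

The chain rule for entropy and the Gaussian maximum entropy bound now give

$$
0\le\log(\kappa\varepsilon)+(d-1)\log\Big(1+\frac{\|\Xi\|\varepsilon}{\sqrt{d-1}}\Big)\le\kappa\varepsilon-1+\sqrt d\,\|\Xi\|\varepsilon ,
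$$

where the second logarithm is absent if $d=1$. Hence $\varepsilon\ge1/(\kappa+\sqrt d\,\|\Xi\|)$. Using $|F_jv|\le\|F_j\|$ and (11), we obtain (4). ∎

### E. Time-invariant systems

*Proof of Theorem 4. Step 1: the least feasible vector.* Fix $j$. The vector with $\delta_k=\infty$ for all $k\ne j$ is feasible. Lowering $\delta$ only relaxes (5), so the entrywise minimum of feasible vectors is feasible. Thus a least feasible vector $\Delta=\Delta_j$ exists.

Let $\mathcal F_r$ be the set of possible values of $\lambda_r$ when (5), for $\Delta$, is imposed up to index $r$. These subspaces increase from $\mathcal F_{-1}=\{0\}$. So $\mathcal F_r=\mathcal F_{r-1}$ for some $r\le p$.

Suppose that some finite entry of $\Delta$ exceeds $r$, and lower every such entry by one. No entry drops to zero: if $r=0$, then $\mathcal F_0=\{0\}$, so no entry equals one. The unchanged entries keep their witnesses. For a lowered entry with witness $\lambda$, reach the value $\lambda_r$ already at index $r-1$, and continue with $\lambda_{r+1},\lambda_{r+2},\dots$. This is a witness for the lowered vector, contrary to minimality. Hence all finite entries are at most $p$.

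*Step 2: finite witnesses suffice.* Let all finite entries of $\delta$ be at most $p$. Beyond index $p$ the constraints (5) do not change. The values of $\lambda_p$ from which they can be met for $i$ more steps form a decreasing sequence of subspaces, generated by a fixed recursion. This sequence is constant for $i\ge p$. So a solution of (5) up to index $2p$ agrees, up to index $p$, with an infinite solution.

To compute $\Delta$, start with $\delta_k=1$ for $k\ne j$. While some finite entry has no witness, raise it by one, or from $p$ to $\infty$. If $\delta\le\Delta$, an entry without a witness is strictly smaller than the corresponding entry of $\Delta$. So the procedure ends at $\Delta$ after at most $np$ increases. Each test is a linear problem in $\lambda_0,\dots,\lambda_{2p}$.

*Step 3: coalitions are delay patterns.* Order the DMs $(k,s)$ by time, and then by $k$. A recalled action is itself a check, and actions at time $t$ enter no observation up to time $t$. Hence the largest coalition for $(j,t)$ has the form $\{(k,s):s\le t-\delta_k\}$ for a delay vector $\delta$.

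A linear combination of the measurements of such a set can be written as

$$
\sum_{r=0}^{t-2}(\lambda_r-A^\top\lambda_{r-1})^\top X_{t-r}=\sum_{r=0}^{t-2}\lambda_r^\top\big(BU_{t-r-1}+EW_{t-r-1}\big),
$$

where $\lambda$ satisfies the first condition in (5). The latest action $U^k_{t-\delta_k}$ of controller $k$ is not recalled within the set. So the set is a coalition exactly when every $k\ne j$ with $\delta_k<t$ has a witness satisfying (5) up to index $t-2$.

Let $\delta^t$ be the least vector with this property. Then $\delta^t\le\delta^{t+1}\le\Delta$. The limit of $\delta^t$ is feasible. Indeed, for large $t$ its finite entries have stabilized and the others are arbitrarily large, so it has arbitrarily long finite witnesses. These extend as in Step 2, starting from its largest finite entry. Therefore $\delta^t\uparrow\Delta$.

*Step 4: one time suffices.* By (F2), condition $(\ast)$ at time $t$ says that every noise sequence that makes the listed data vanish also makes $U^{*j}_t$ vanish. Prefixing a zero to the noise shows that the condition at $t+1$ implies the condition at $t$.

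The closed-loop state has dimension $2p$. Let $\mathcal R_s$ be the set of its values at time $s$ that are reachable while $Y^k$ and $U^k$ stay zero through time $s$, for all $k$ with $\Delta_{jk}<\infty$. These subspaces increase from $\mathcal R_1=\{0\}$ by a fixed recursion, so they are constant for $s\ge2p+1$. For $t\ge p+2$, the condition depends on $t$ only through $\mathcal R_{t-p-1}$. Thus $(\ast)$ at $t=3p+2$ is equivalent to $(\ast)$ at all times.

*Step 5: the costs.* Let $\hat X^\circ_t$ and $\hat X_t$ be the outputs of the exact and stationary centralized filters. Their errors do not depend on the strategy, and (A) gives $\mathbb E|\hat X_t-\hat X^\circ_t|^2\to0$. By completion of squares, the cost of a strategy is

$$
J^c_T+\sum_{t\le T}\mathbb E|U_t-K\hat X^\circ_t|^2_\Lambda,\qquad\Lambda=R+B^\top MB. \tag{12}
$$

If $(\ast)$ holds, then $U^*_{1:T}\in\mathcal A(\bar{\mathcal I})$, because $\delta^t\le\Delta$. Theorem 1 and (12) give $J_T-J^c_T=o(T)$.

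Suppose that $(\ast)$ fails for $j$. Choose $\tau\ge3p+2$ so large that $\delta^\tau$ equals $\Delta$ in the finite entries and is at least $3p+2$ in the others. Prefix zeros to a noise sequence violating $(\ast)$. This makes all data of the largest coalition for $(j,\tau)$ vanish while $U^{*j}_\tau\ne0$. By (F2) and Theorem 1, $U^*_{1:\tau}$ has distance $\gamma>0$ from the decentralized profiles of horizon $\tau$.

Now take any strategy of finite cost, and condition on $W_{1:s}$. On the block $s+1,\dots,s+\tau$, the process $U^*$ is a known sequence plus a copy of $U^*_{1:\tau}$ driven by the new noise. Subtract this known sequence from the actual actions. The result is a decentralized profile of horizon $\tau$, since the observations differ from those of that problem only by constants. Summing over disjoint blocks gives

$$
\sum_{t\le T}\mathbb E|U_t-U^*_t|^2\ge\gamma^2\lfloor T/\tau\rfloor .
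$$

Put $e_t=U_t-K\hat X_t$, and let $\zeta_t$ be the difference between the states under $U$ and $U^*$. Then

$$
\zeta_{t+1}=(A+BK)\zeta_t+Be_t,\qquad U_t-U^*_t=K\zeta_t+e_t .
$$

Stability of $A+BK$ gives $\sum_{t\le T}\mathbb E|e_t|^2\ge c_0\lfloor T/\tau\rfloor$, with $c_0>0$ independent of $T$ and of the strategy. Since $\sum_{t\le T}\mathbb E|\hat X_t-\hat X_t^\circ|^2=o(T)$, (12) yields a gap of order $T$. ∎

### F. Mean-field sharing

*Proof of Theorem 5.* As in [1], separate the mean-field from the deviations $X^i_t-Z_t$. An orthogonal change of coordinates across subsystems turns the deviations into $n-1$ copies of one uncoupled subsystem. Their noises are independent of each other and of the averaged noises.

Let $m^i_t$ be the centralized prediction of $X^i_t-Z_t$ before the measurements $Y_t$ arrive. The centralized estimate is then $m^i_t+L_t\nu^i_t$, where

$$
\nu^i_t=Y^i_t-\langle Y_t\rangle-C_tm^i_t .
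$$

These innovations sum to zero, and each has covariance $\frac{n-1}n\Omega_t$. Completion of squares shows that the cost of a strategy exceeds $J^c$ by

$$
\sum_t\mathbb E\Big[\frac1n\sum_i|e^i_t-\langle e_t\rangle|^2_{\Lambda^x_t}+|\langle e_t\rangle|^2_{\Lambda^z_t}\Big],\qquad e^i_t=U^i_t-K^x_t(m^i_t+L_t\nu^i_t)-K^z_tZ_t. \tag{13}
$$

Give every controller all data up to time $t-1$, in addition to $Z_t$. The remaining private information of controller $i$ is

$$
Y^i_t-C_t(Z_t+m^i_t)=\nu^i_t+\langle V_t\rangle .
$$

The vectors $(\nu^i_t)_i$ and $\langle V_t\rangle$ are independent of each other and of the common data, and their laws do not depend on the strategy. So each term of (13) is a separate static Gaussian team. Its optimum is unique and linear [4], and hence symmetric:

$$
U^i_t=K^x_tm^i_t+K^z_tZ_t+\Gamma(\nu^i_t+\langle V_t\rangle).
$$

Then $e^i_t=(\Gamma-K^x_tL_t)\nu^i_t+\Gamma\langle V_t\rangle$, and the minimum is $\ell_t$. This proves the lower bound. All weights and covariances in $\ell_t$ are positive definite, so $\ell_t=0$ exactly when $K^x_tL_t=0$.

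For part 1, suppose that a coalition for $(i,t)$ contains a DM of a controller $k\ne i$, and let $(k,s)$ be the latest such DM. Since $\Sigma_V\succ0$, a check has zero total coefficient on each local measurement. It therefore involves only mean-fields and recalled actions, and $U^k_s$ is not among those actions. The effect of $U^k_s$ on the mean-fields can be reproduced by $W^k_s$. So $(k,s)$ is not exposed, a contradiction.

For part 2, choose $a$ orthogonal to $\operatorname{Im}\Sigma_W$ with $a^\top B_s\ne0$. The check

$$
a^\top\big(Z_{s+1}-(A_s+D_s)Z_s\big)=a^\top B_s\langle U_s\rangle
$$

exposes every controller at time $s$. Hence the largest coalition for $(i,t)$ consists of $(i,t)$ and all DMs before time $t$. This is the information used above, and Theorem 1 gives equality. ∎

## IV. Examples

*Signaling that needs every subsystem.* Let $n\ge2$, and let $\omega_1,\dots,\omega_n$ be independent standard Gaussian variables. DM $i\le n$ observes $\omega_i$. DM $n+1$ observes only the resulting mean-field

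$$
Z=\frac1n\sum_{i=1}^n(\omega_i+\beta_iU_i).
$$

The cost is $\sum_{i\le n}U_i^2+(U_{n+1}-\omega_1)^2$, whose centralized optimum is zero. Up to scale, the only check is $nZ-\sum_{i\le n}Y_i=\sum_{i\le n}\beta_iU_i$.

If every $\beta_i\ne0$, then $S_{n+1}=[n+1]$, and case 2 of Theorem 3 applies. The optimal cost is zero and is not attained. To approach it, DMs $2,\dots,n$ move their states to multiples of a small $\epsilon$. DM 1 moves its state to a nearby point whose residue modulo $\epsilon$ encodes $\omega_1$. Linear strategies stay bounded away from zero, because their least estimation error tends to $1-1/n$ as the first $n$ gains tend to zero.

If instead $\beta_n=0$, the pruning deletes DM $n$. No check remains, so all other senders are deleted too. There is a positive gap, although subsystem $n$ is not the one being estimated. For $n=2$ and $\beta_1=1$ we have $\|\Xi\|=\|F_3\|=1$ and $|F_3v|^2=1/2$. By (4), every strategy costs at least $\frac12(2+\sqrt2)^{-2}>0.04$.

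*The noisy model of [1].* Take scalar subsystems with $n=T=2$, $D_t=P_t=0$, and all other parameters equal to one. Then

$$
\ell_1=\min_\Gamma\big\{2(\Gamma+\tfrac14)^2+\Gamma^2\big\}=\tfrac1{24}.
$$

As a direct check, the variance of $X^1_1$ is $1/3$ given $(Z_1,Y^1_1)$, and $1/4$ given $(Z_1,Y^1_1,Y^2_1)$. The subsystems are not conditionally independent given the mean-field. The local and centralized estimates therefore differ, contrary to Lemma 2 of [1].

## V. Conclusion

Every finite linear team whose primitive noise has a density and a finite second moment is equivalent, for all admissible costs, to its closure. No further information can be obtained through vanishing perturbations of the actions. This reduces the comparison of linear information structures, and the comparison of decentralized with centralized performance in strictly convex LQG problems, to rank computations.

For a single given cost, our test requires strict convexity and a partially nested benchmark. Removing either assumption remains open. So does the long-horizon problem with an unknown initial state.
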